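# SAMPLE-SIZE THRESHOLDS FOR LOCAL SIMULATION OPTIMIZATION WITH SMOOTH CONVEX STOCHASTIC CONSTRAINTS ON A RANDOMLY PLACED INTEGER LATTICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The adaptation of R-SPLINE to stochastic constraints is analyzed by arguing that the sampled and true feasible sets eventually coincide. We ask how large a sample this takes, and whether a local solver must wait that long. We treat a smooth strongly convex objective with $c<d$ smooth convex constraints, all active and nondegenerate at the continuous optimum, on a randomly rotated and shifted lattice of radius $R\to\infty$ in dimension $d$. Estimation errors are Lipschitz, and the relaxation is at most of the order of the standard error. The threshold for the feasible sets to coincide is $R^{2d}$. For neighborhoods of radius $r\to\infty$, put $\rho=\min(r,R^{c/(d+c)})$. The number of local solutions has order $n=(R\rho^{-(d+c)/c})^{d-c}$, and there are two earlier thresholds. Below $m_1=R^2\rho^{2(d-c)/c}$, every sample-path local solution is false. Between $m_1$ and $n^2m_1$, almost all are true but some are false, and their number obeys a random-lattice limit law. Above $n^2m_1$, all are true. In a Gaussian model with unknown constraint levels, no procedure improves on $m_1$.

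## 1 INTRODUCTION

We study integer-ordered simulation optimization in which the objective and the constraints must both be estimated. Nagaraj and Pasupathy (2013) adapt R-SPLINE (Wang, Pasupathy, and Schmeiser 2013) to this setting by passing a sampled and relaxed problem to a local solver. Their argument has two stages. The sampled feasible set becomes the true one, and then every sample-path local solution becomes a true local solution. It therefore makes no distinction between solvers.

In this paper we ask when each of these events occurs. A fine lattice has points extremely close to the constraint boundary, even if none lies on it. Local search is drawn to such points, and a larger neighborhood lets it come closer. The answer is thus a matter of Diophantine approximation.

For smooth, nondegenerate convex problems with Lipschitz errors and a randomly placed lattice (Assumptions 1 and 2), we find three thresholds and prove both sides of each. For example, take two variables, one constraint, a relaxation of the order of the standard error, and a neighborhood radius with $1\ll r\ll R^{1/3}$. Then:

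- most sample-path solutions are correct after $R^2r^2$ replications;
- all of them are correct after $R^4/r^4$ replications;
- the feasible set is correct after $R^4$ replications.

The first two thresholds differ by the square of the number of local solutions, so the choice of solver can matter polynomially. Enlarging the neighborhood raises the first threshold and lowers the second. In general they meet at $R^{4d/(d+c)}$, the threshold for recovering the global integer optimum.

Earlier guarantees are expressed through a tolerance or through the gaps of a fixed instance. These include the sample-average bounds of Kleywegt, Shapiro, and Homem-de-Mello (2002) and Wang and Ahmed (2008), and the large-deviation rates of Hunter and Pasupathy (2013). Nagaraj and Pasupathy (2015) obtain subexponential rates when constraints bind exactly. Cheng et al. (2026) study worst-case sample complexity for random objectives over integer variables. Closest in spirit are Beier and Vöcking (2006) and Röglin and Vöcking (2007), who bound from below the feasibility margins of optimal solutions when linear coefficients are perturbed. To our knowledge, no earlier work gives matching thresholds for curved constraints or counts true and false local solutions.

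Some of our tools are borrowed. Random placement of a lattice goes back to Kendall (1948), and Mirebeau (2016) uses it to study stencils. Rescaling a thin region to obtain a random lattice is the method of Elkies and McMullen (2004) and Marklof and Strömbergsson (2010). For $c=1$, the length $R^{1/(d+1)}$ is familiar from integer hulls of balls (Bárány and Larman 1998).

Section 2 states the problem, Section 3 contains the results and proofs, and Section 4 discusses their limits.

## 2 PROBLEM STATEMENT AND SAMPLE-PATH SOLUTIONS

Fix $1\le c<d$ and functions $G,H_1,\dots,H_c$ on $\mathbb R^d$. At scale $R$, put $g(x)=RG(x/R)$ and $h_i(x)=RH_i(x/R)$. The outer factor $R$ is a choice of units that keeps gradients of order one.

Let $Q$ be a uniformly random rotation, and let $\xi$ be independent and uniform on $[0,1)^d$. Define
$$\mathcal L_0=Q\mathbb Z^d,\qquad \mathcal L=Q(\mathbb Z^d+\xi),\qquad \mathbb X=\{x\in\mathcal L:|x|\le R\}.$$
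Undoing the rigid motion gives an ordinary problem on a subset of $\mathbb Z^d$. The problem is
$$P:\quad\text{minimize } g(x)\quad\text{subject to } x\in\mathcal F=\{x\in\mathbb X:h(x)\le0\},$$
with vector inequalities read coordinatewise. The neighborhood is $N(x)=\{x'\in\mathbb X:|x'-x|\le r\}$, where $r\ge1$. Let $M^*$ be the set of $x\in\mathcal F$ that minimize $g$ over $N(x)\cap\mathcal F$.

Given estimators $\hat g,\hat h$ based on $m$ replications and a relaxation $\epsilon\ge0$, the sample-path problem is
$$\hat P:\quad\text{minimize } \hat g(x)\quad\text{subject to } x\in\hat{\mathcal F}=\{x\in\mathbb X:\hat h(x)<R\epsilon\mathbf 1\}.$$
Let $\hat M$ be its set of $N$-local minimizers. We call the members of $\hat M\setminus M^*$ *false*, and those of $\hat{\mathcal F}\triangle\mathcal F$ *misclassified*.

Limits are taken along a sequence with $R\to\infty$, $m\to\infty$ and $\epsilon\to0$, and $r$ may depend on $R$. We write $a\ll b$ for $a/b\to0$, and "whp" for "with probability tending to one." Probabilities include the placement of the lattice.

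## 3 MAIN RESULTS

The size of the estimation error, including the relaxation, is
$$\nu=R(m^{-1/2}+\epsilon).$$
Assumption 1 is in force throughout. Assumption 2 is in force except in Theorem 5.

**Assumption 1** The functions $G,H_i$ are convex and $C^2$, with Hessians at most $LI$, and $\nabla^2G\succeq I/L$. They vanish at $0$. The gradients $\nabla H_i(0)$ are linearly independent, and $\nabla G(0)=-\sum_i\lambda_i\nabla H_i(0)$ with every $\lambda_i>0$.

**Assumption 2** The estimators are defined on $\{|x|\le R\}$ and are independent of $(Q,\xi)$. The errors $\hat g-g$ and $\hat h_i-h_i$ have Lipschitz constants at most $\kappa\nu/R$, where $\kappa=O_p(1)$. Moreover, $\zeta_R:=(R\epsilon\mathbf 1-\hat h(0))/\nu\Rightarrow\zeta$, and almost surely no coordinate of $\zeta$ is zero.

**Remark 1** Assumption 2 describes sample means under common random numbers. Suppose that one replication's error in $(G,H)$ has mean zero and a square-integrable Sobolev norm of order greater than $d/2+1$ on the unit ball. Suppose also that each constraint has positive variance at $0$. Sobolev embedding and the central limit theorem then give Assumption 2 whenever $\epsilon\sqrt m$ has a limit in $[0,\infty]$.

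We write $x=(y,z)$, where $z_i=\nabla H_i(0)\cdot x$ and $y\in\mathbb R^{d-c}$ is the orthogonal projection of $x$ onto $\{z=0\}$. After multiplying $H$ by a constant, we may assume that this change of coordinates has determinant one. The assumptions give
$$g(x)+\lambda\cdot h(x)\ge |x|^2/(2LR),\tag{1}$$
$$\hat h(x)-R\epsilon\mathbf 1=h(x)-\nu\zeta_R+O(\kappa\nu|x|/R).\tag{2}$$
The map $\Phi(x)=(y,h(x))$ straightens the constraints. It satisfies $\Phi(0)=0$ and $D\Phi(x)=I+O(|x|/R)$.

Given $Q$, the expected number of points of $\mathcal L$ in a set equals its volume. We use this repeatedly, along with three published facts.

- *Flatness* (Kannan and Lovász 1988). If a convex body misses a translate of a lattice, then some nonzero dual vector $u$ makes $u\cdot x$ vary by at most a constant $f_d$ over the body.
- *Siegel's formula* (Siegel 1945). For a Haar-random lattice $\Lambda$ of covolume one, the expected number of nonzero points in a Borel set is its volume. The dual lattice is also Haar-distributed.
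- *Equidistribution* (Eskin and McMullen 1993). If $A_R\in SL_d(\mathbb R)$ leaves every compact set, then $A_RQ\mathbb Z^d\Rightarrow\Lambda$.

We begin by counting lattice points. Part (c) of the next lemma allows curved sets that are arbitrarily thin.

**Lemma 1** Let $B$ be a convex body, and let $C_d$ denote a constant depending only on $d$.

(a) If $0\in B$, then $\mathrm E|B\cap\mathcal L_0\setminus\{0\}|\le C_d\operatorname{vol}B$.

(b) If $B=-B$, the probability that some translate of $B$ misses $\mathcal L$ is at most $C_d/\operatorname{vol}B$.

(c) If $B\subset\{|x|\le a\}$, $a\ll R$ and $\operatorname{vol}B\to\infty$, then the number of $x\in\mathcal L$ with $|x|\le2a$ and $\Phi(x)\in B$ is $(1+o_p(1))\operatorname{vol}B$.

*Proof.* Let $Z(\ell)$ count the nonzero integer vectors of length at most $\ell$. Let $\omega_d$ be the volume of the unit ball, and let $\Theta$ be uniform on the unit sphere. If $B\ni0$ has radial function $\varrho$, then
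$$\mathrm E|B\cap\mathcal L_0\setminus\{0\}|=\mathrm EZ(\varrho(\Theta)),\qquad \operatorname{vol}B=\omega_d\mathrm E\varrho(\Theta)^d.$$
Since $Z(\ell)\le(3\ell)^d$, part (a) follows.

In the event of (b), flatness puts a nonzero point of the self-dual lattice $\mathcal L_0$ in $f_dB^\circ$, where $B^\circ$ is the polar body. Apply (a) and the Blaschke–Santaló inequality $\operatorname{vol}B\operatorname{vol}B^\circ\le\omega_d^2$.

For (c), put $E=\{|x|\le2a:\Phi(x)\in B\}$ and $W=|E\cap\mathcal L|$. On $\{|x|\le6a\}$ we have $\|D\Phi-I\|\le\delta$ with $\delta\to0$. Hence $\Phi$ maps $E$ bijectively onto $B$, and $\mathrm EW=\operatorname{vol}E\sim\operatorname{vol}B$. Averaging over $\xi$ gives
$$\mathrm E[W(W-1)]=\int_E\sum_{u\in\mathbb Z^d\setminus\{0\}}\Pr\{x+|u|\Theta\in E\}\,dx.$$

Fix $x\in E$, and let $\varrho$ be the radial function of $B-\Phi(x)$. Only radii $\ell=|u|\le4a$ contribute. For these, the map $\theta\mapsto(\Phi(x+\ell\theta)-\Phi(x))/\ell$ is within $O(\delta)$ of the identity in $C^1$. Normalizing it to unit length gives a diffeomorphism of the sphere with Jacobian $1+O(\delta)$. Therefore
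$$\Pr\{x+\ell\Theta\in E\}\le(1+O(\delta))\Pr\{\varrho(\Theta)\ge(1-\delta)\ell\}.$$
For every $\eta>0$ we have $Z(\ell)\le(1+\eta)\omega_d\ell^d+C_\eta$. The sum over $u$ is thus at most $(1+o(1))\operatorname{vol}B$, uniformly in $x$. It follows that $\operatorname{Var}W=o((\operatorname{vol}B)^2)$. □

We also need to control errors in ordering the objective. Call $(x,v)$ a *$K$-tie* if $v\ne0$ and $|g(x+v)-g(x)|\le K\nu|v|/R$. When $\kappa\le K$, only $K$-ties can be ordered differently by $g$ and $\hat g$. By strong convexity, $g(x+v)-g(x)$ increases at rate at least $|v|/(LR)$ as $x$ moves in direction $v$. Consequently,
$$\text{the $K$-ties on any line parallel to $v$ occupy length at most }2KL\nu.\tag{3}$$

Our first result locates the threshold for recovering the feasible set. It also shows that, with one constraint and a fixed neighborhood, false solutions persist up to that threshold.

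**Theorem 1** (a) If $\nu\ll R^{1-d}$, then $\hat{\mathcal F}=\mathcal F$ whp. If $\nu\gg R^{1-d}$, then $\hat{\mathcal F}\ne\mathcal F$ whp.

(b) Let $r$ be fixed. If $\nu\ll R^{1-d}$, then $\hat M=M^*$ whp. If $c=1$ and $R^{1-d}\ll\nu\ll1$, then whp there is a false solution.

*Proof.* (a) By (2), outside an event of arbitrarily small probability, misclassified points satisfy $|\max_ih_i|\le K\nu$ for a constant $K$. Independence of the gradients gives a point $p$ with $|p|\le R/2$ and $h(p)\le-\gamma R\mathbf1$, for a constant $\gamma>0$. Along rays from $p$ inside the domain, the convex function $\max_ih_i$ has slope at least $\gamma/4$ wherever it exceeds $-\gamma R/2$. The set $\{|\max_ih_i|\le K\nu\}$ therefore has volume $O(R^{d-1}\nu)$ within the domain. This proves the first assertion.

For the second, choose $\nu\ll a\ll R$ with $a^{d-1}\nu\to\infty$. For each fixed interval $I$, Lemma 1(c) gives whp a lattice point $x'$ with
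$$|x'|=O(a),\qquad h_1(x')\in\nu I,\qquad h_j(x')\in[-2a,-a]\quad(j\ge2).$$
Apply this to a fine finite partition of a long interval. Since $\zeta_1\ne0$, whp one such point has $h_1(x')/\nu$ between $\zeta_{R,1}/3$ and $2\zeta_{R,1}/3$. By (2), it is misclassified whp.

(b) There are boundedly many moves $v$. By (3), the $K$-ties for each have volume $O(R^{d-1}\nu)$. Together with (a), this proves the first assertion.

For the second, take $x'$ as above. Almost surely the vectors $v\in\mathcal L_0$ with $|v|\le r$ have distinct coordinates $z(v)$, and the law of these coordinates does not depend on $R$. Let $v_0$ have the least positive one. Near $x'$, a move changes both objectives by $-\lambda z(v)+o_p(1)$ and both constraints by $z(v)+o_p(1)$. The improving moves are thus whp those with $z(v)>0$.

If $\zeta_R>0$, then $x'\in\hat{\mathcal F}\setminus\mathcal F$ and every improving move leaves $\hat{\mathcal F}$, so $x'$ is false. If $\zeta_R<0$, then $x'\in\mathcal F\setminus\hat{\mathcal F}$. In this case $x'-v_0\in\hat M$, although $x'$ is a better feasible neighbor. □

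From now on $r\to\infty$, however slowly. Define
$$r_*=R^{c/(d+c)},\quad \rho=\min(r,r_*),\quad \mu=\rho^{-(d-c)/c},\quad w=R\mu/\rho,\quad n=(w/\rho)^{d-c}.$$
Then $\rho^{d-c}\mu^c=1$, $\rho\le w\ll R$ and $n=w^{d-c}\mu^c$. Informally, moves of length $\rho$ can adjust all the constraints to precision $\mu$. Such moves gain more than $\mu$ from the tangential slope once the distance from the origin exceeds $w$. This suggests the sets
$$T_K=\{x:|x|\le Kw,\ |h(x)|_\infty\le K\mu\},\qquad U_K=\{v:|v|\le K\rho,\ |z(v)|_\infty\le K\mu\},$$
whose volumes are $O(n)$ and $O(1)$. For $|x|\le Kw$ and $|v|\le K\rho$, Taylor's theorem gives
$$h(x+v)-h(x)=z(v)+O(\mu),\qquad g(x+v)-g(x)=-\lambda\cdot z(v)+O(\mu),\tag{4}$$
with errors at most $2LK^2\mu$ in each coordinate.

**Lemma 2** Suppose $r\to\infty$ and $\nu=O(\mu)$.

(a) For every $\delta>0$ there is $K$ such that $\Pr\{M^*\cup\hat M\subset T_K\}\ge1-\delta$ for large $R$.

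(b) Given $K$ and a bound on $|\zeta_R|+\kappa$, there is $K'$ with the following property. If $x\in T_K\cap\mathbb X$ and $x+v$ is a feasible, better neighbor in either $P$ or $\hat P$, then $v\in U_{K'}$.

The assertions about $P$ need no condition on $\nu$.

*Proof.* Outside an event of probability $\delta/2$, both $|\hat h-R\epsilon\mathbf1-h|_\infty$ and the oscillation of $\hat g-g$ are at most $K_1\mu$, for a constant $K_1$. For (a), it suffices to show that each $x\in\mathbb X\setminus T_K$ with $h(x)\le K_1\mu\mathbf1$ has a neighbor $x''$ with
$$h(x'')<-K_1\mu\mathbf1,\qquad g(x'')<g(x)-K_1\mu.\tag{5}$$

Put $\Gamma=|x|^2/R$ and $B_x=\{(y',z'):|y'|\le\theta|x|,\ z'\in[-3\theta\Gamma,-\theta\Gamma]^c\}$. For $|x|\le2R$, points of $B_x$ have norm $O(\theta|x|)$, so their Taylor remainders at $0$ are $O(\theta^2\Gamma)$. We can therefore fix $\theta\in(0,1)$ so that every $x'\in B_x$ satisfies
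$$|x'|\le|x|/4,\qquad h(x')\le-\tfrac12\theta\Gamma\mathbf1,\qquad g(x')\le\Gamma/(4L).$$
By Lemma 1(b), there is $K_0$ such that, with probability at least $1-\delta/2$, the lattice $\mathcal L$ meets every translate of
$$B_0=\{|y|\le\theta\rho/2,\ |z|_\infty\le K_0\mu\}.$$

First suppose $|x|\ge K_2w$, where $K_2\ge1$. Put $a=\rho/(2|x|)\le1/2$, so that $a\Gamma\ge K_2\mu/2$. For large $K_2$, the set $(1-a)x+aB_x$ contains a translate of $B_0$, and hence a lattice point $x''$. This point lies in the domain and within distance $\rho$ of $x$. Convexity and (1) give
$$h(x'')\le(K_1\mu-\tfrac12\theta a\Gamma)\mathbf1,\qquad g(x'')-g(x)\le|\lambda|_1K_1\mu-a\Gamma/(4L).$$
So (5) holds once $K_2$ is large enough.

Now suppose $|x|<K_2w$, and take $K\ge\max(K_1,K_2)$. Since $x\notin T_K$, some $h_i(x)<-K\mu$. Put $K_3=2K_1+K_0+2LK_2^2+1$, and choose a lattice point $x''=x+v$ with
$$v\in(0,\,K\mu e_i-K_3\mu\mathbf1)+B_0.$$
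For large $R$ we have $|v|\le\rho$, because $\mu\ll\rho$. By (4), the first inequality in (5) holds, and $g(x'')-g(x)\le(C-\lambda_iK)\mu$ with $C$ independent of $K$. Taking $K$ large proves (a).

For (b), we first check that $|v|=O(\rho)$. This is immediate if $r\le r_*$. Otherwise $w=\rho$ and $w^2/R=\mu$, so $g(x)=O(\mu)$. Both $g(x+v)$ and $h(x+v)$ are then at most $O(\mu)$, and (1) gives $|x+v|=O(\rho)$. In either case, (4) shows that each $z_i(v)$ and also $-\lambda\cdot z(v)$ are at most $O(\mu)$. Since $\lambda>0$, we get $|z(v)|_\infty=O(\mu)$. □

Lemma 2 identifies the phase in which every solver succeeds and the phase in which every solver fails.

**Theorem 2** Suppose $r\to\infty$.

(a) If $\nu=O(\mu)$, then $|\hat M\triangle M^*|=O_p(n\nu/\mu)$. In particular, $\hat M=M^*$ whp if $\nu\ll\mu/n$.

(b) If $\nu\gg\mu$, then $\hat M\cap M^*=\emptyset$ whp.

*Proof.* (a) Discarding an event of small probability, we may assume that $|\zeta_R|+\kappa\le K$ and that the conclusions of Lemma 2 hold. By Lemma 1(a), we may also assume that $|U_{K'}\cap\mathcal L_0|$ is bounded. If $x\in\hat M\triangle M^*$, then $x\in T_K$, and for some $v\in U_{K'}\cap\mathcal L_0$, possibly zero, either $x+v$ is misclassified or $(x,v)$ is a $K$-tie. By (4), $T_K+[0,v]\subset T_{K''}$ for a constant $K''$.

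A misclassified point has $|h_i|\le K\nu$ for some $i$. Using $\Phi$, we see that this part of $T_{K''}$ has volume $O(w^{d-c}\mu^{c-1}\nu)=O(n\nu/\mu)$.

For $v\ne0$, the projection of $T_K$ along $v$ has $(d-1)$-volume at most $\operatorname{vol}T_{K''}/|v|=O(n)$. By (3), the ties in $T_K$ have volume $O(n\nu)$. Conditioning on $Q$ and applying Markov's inequality proves (a).

We record a by-product. Let $Y$ count the false solutions that have a neighbor in $\mathcal F\cap\hat{\mathcal F}$ with smaller $g$. Each of them arises from a tie. Since $\mu\to0$,
$$Y=O_p(n\nu)=o_p(n\nu/\mu).\tag{6}$$

(b) We may assume that $M^*\subset T_K$, that every translate of $B_0$ meets $\mathcal L$, that $\kappa\le K$, and that every $|\zeta_{R,i}|\ge1/K$. Let $x\in M^*$. If some $\zeta_{R,i}<0$, then (2) gives $x\notin\hat{\mathcal F}$ for large $R$.

Otherwise choose $b$ with $\max(\mu,\nu\rho/R)\ll b\ll\min(\nu,\rho)$, and a neighbor $x+v$ with $v\in(0,b\mathbf1)+B_0$. By (4) and (2), $x+v\in\hat{\mathcal F}$. Also
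$$\hat g(x+v)-\hat g(x)\le-|\lambda|_1b+O(\mu)+K\nu\rho/R<0.$$
In both cases $x\notin\hat M$. □

When $r\ll r_*$, we have $n\to\infty$, and a third phase opens between these two. Let $J_0,J_1,\dots,J_c$ be the $y$-blocks of the Hessians of $G,H_1,\dots,H_c$ at $0$. Let $\Lambda$ be a Haar-random lattice independent of $\zeta$. For $v=(\alpha,\beta)\in\Lambda$ and $\tau\in\mathbb R^{d-c}$, put
$$f_v(\tau)=\alpha\cdot J_0\tau-\lambda\cdot\beta,\qquad b_{v,i}(\tau)=\beta_i+\alpha\cdot J_i\tau.$$
Say that $v$ *blocks* $(\tau,s)\in\mathbb R^{d-c}\times\mathbb R^c$ if $|\alpha|<1$, $f_v(\tau)<0$ and $b_v(\tau)\le s$. Here $s$ plays the role of a slack, and a blocking vector is a feasible improving move. Define
$$D=\{(\tau,s):s\ge0\text{ and no }v\in\Lambda\text{ blocks }(\tau,s)\},\qquad D_i=D\cap\{s_i=0\}.$$

**Theorem 3** Suppose $1\ll r\ll r_*$. Then $|M^*|/n\Rightarrow\operatorname{vol}D$. If also $\mu/n\ll\nu\ll\mu$, then, jointly with this limit, $|\hat M|/|M^*|\to1$ in probability and
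$$\frac{|\hat M\setminus M^*|}{n\nu/\mu}\Rightarrow\sum_{i=1}^c|\zeta_i|\operatorname{vol}_{d-1}D_i.$$
Both random limits are almost surely positive and finite.

*Proof.* We first examine $D$. By Siegel's formula, almost surely no nonzero vector of $\Lambda$ has $|\alpha|=1$, $\lambda\cdot\beta=0$, or any $\beta_i=0$. A vector that blocks a point within $\delta$ of the origin has $|\beta|=O(\delta)$, and for small $\delta$ there is no such vector. So $D$ and each $D_i$ have positive measure.

Almost surely, for each $\eta>0$ there is $K$ such that $\Lambda$ meets every translate of $\{|\alpha|\le\eta,|\beta|_\infty\le K\}$. Otherwise flatness and discreteness would give a nonzero dual vector with $\beta=0$, which has probability zero. Fix $\eta$ small. When $|\tau|$ is large, the translate centered at
$$\bigl(-\tau/(2|\tau|),\ -(L\eta|\tau|+K)\mathbf1\bigr)$$
has $b_v(\tau)\le0$ and $f_v(\tau)<0$ throughout, since $0\preceq J_i\preceq LI$ and $J_0\succeq I/L$. When $\tau$ is bounded and $s_i$ is large, a blocking vector lies in the translate centered at $(0,s_ie_i-C\mathbf1)$, for a suitable constant $C$. Thus $D$ is bounded. Only finitely many vectors block points of a bounded set, so $D$ is a finite Boolean combination of half-spaces.

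We next rescale the problem. The lattice $\Lambda_R=\{(y/r,z/\mu):(y,z)\in\mathcal L_0\}$ has covolume one, and $\Lambda_R\Rightarrow\Lambda$ by equidistribution. Give each $x\in\mathcal L$ with $|x|\le\sqrt{wR}$ the coordinates $\tau=y/w$ and $s=-h(x)/\mu$. Write $s_{-i}$ for $s$ without its $i$th coordinate. Lemma 1(c), applied to boxes, shows that the following converge vaguely in probability to Lebesgue measure:

(I) the points $(\tau,s)$, each with mass $1/n$;

(II) when $n\nu/\mu\to\infty$, the points $(\tau,s_{-i},h_i(x)/\nu)$, each with mass $\mu/(n\nu)$.

It suffices to prove the theorem along a subsequence of any given subsequence. By tightness and Skorokhod's theorem, we may assume that (I), (II), (6), $\Lambda_R\to\Lambda$ and $\zeta_R\to\zeta$ hold almost surely. We may likewise assume that $\kappa$ is bounded and that $M^*\cup\hat M\subset T_K$ for a random $K$ independent of $R$. For the first assertion, omit (II) and everything involving $\hat P$.

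Fix such an outcome, and enlarge $K$ so that $|\tau|,|s|_\infty<K/2$ on $D$. Let $\mathcal V$ be the finite set of vectors of $\Lambda$, including zero, with $|\alpha|<1$ and $|\beta|_\infty<K'$. Choose $K'$ large enough to cover Lemma 2(b) and all vectors that block points with $|\tau|,|s|_\infty\le K$, and so that no vector has $|\beta|_\infty=K'$. For large $R$, the only relevant moves are the vectors $v_R\in\mathcal L_0$ corresponding to $v\in\mathcal V$.

On $T_K$ we have $x/w=(\tau,0)+o(1)$. Also $v_R/r\to(\alpha,0)$, $wr/R=\mu$ and $r^2/R\ll\mu$. Taylor's theorem gives, uniformly on $T_K$,
$$\frac{g(x+v_R)-g(x)}\mu=f_v(\tau)+o(1),\qquad \frac{h(x+v_R)}\mu=b_v(\tau)-s+o(1).\tag{7}$$
When $\nu\ll\mu$, the same expansions hold for $\hat g$ and $\hat h-R\epsilon\mathbf1$. Outside any fixed neighborhood of finitely many hyperplanes, membership in $M^*$, in $\hat M$ and in $D$ therefore agree for large $R$. By (I), both $|M^*|/n$ and $|\hat M|/n$ tend to $\operatorname{vol}D$.

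It remains to count false solutions. Apart from the $Y$ points in (6), each false $x$ has a misclassified point $x+v_R$ with $v\in\mathcal V$. For some $i$, the number $u=h_i(x+v_R)/\nu$ then lies in a fixed bounded interval.

Fix $(i,v)$, and record such points $x$ by $(\tau,s_{-i},u)$. By (7), these coordinates differ from the coordinates (II) of $x+v_R$ by a volume-preserving shear and an $o(1)$ error. With mass $\mu/(n\nu)$ each, they too converge to Lebesgue measure.

Discard the points at which one of
$$f_{v'}(\tau)\ \ (v'\ne0),\qquad b_{v',i}(\tau)-b_{v'',i}(\tau)\ \ (v'\ne v''),\qquad s_j-b_{v',j}(\tau)\ \ (j\ne i),\qquad u,\qquad u-\zeta_i$$
has absolute value below $\delta$, where $v',v''\in\mathcal V$. None of these affine functions is identically zero, so the limiting discarded mass tends to zero with $\delta$.

At a retained point, $s_i=b_{v,i}(\tau)+o(1)$. By (7), every relevant test in $P$ and $\hat P$ has its limiting outcome, except the test of constraint $i$ at $x+v_R$. In particular, no retained point belongs to a second pair $(i,v)$. By (2), the exceptional test is passed in $P$ when $u<0$, and in $\hat P$ when $u<\zeta_i$.

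Consider the line through $(\tau,s_{-i})$ in direction $s_i$. If it misses $D$, then $x\notin\hat M$. Otherwise it meets $D$ in an interval $[0,\ell)$, where $\ell=b_{v^*,i}(\tau)$ for a unique $v^*\in\mathcal V$, the first vector to block the line. The point $x$ is then false exactly when
$$v=0\ \text{ and }\ 0<u<\zeta_i,\qquad\text{or}\qquad v=v^*\ \text{ and }\ \zeta_i<u<0.$$
Summed over $v$, the admissible values of $u$ have length $|\zeta_i|$. The lines that meet $D$ are those through $D_i$. Integrating over $D_i$, summing over $i$ and letting $\delta\to0$ completes the proof. □

**Remark 2** For any $r\to\infty$, the ratio $|M^*|/n$ is bounded away from zero and infinity in probability. When $n\to\infty$ this is Theorem 3. When $n$ is bounded it follows from Lemma 2 and the fact that $M^*\ne\emptyset$ whp. By Theorem 2(a), a uniformly chosen member of $\hat M$ is therefore correct whp whenever $\nu\ll\mu$.

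If $\epsilon=O(m^{-1/2})$, the conditions $\nu\ll\mu$, $\nu\ll\mu/n$ and $\nu\ll R^{1-d}$ become
$$m\gg m_1:=(R/\mu)^2,\qquad m\gg n^2m_1,\qquad m\gg R^{2d}.$$
If $\epsilon=m^{-q}$ with $0<q<1/2$, each threshold is raised to the power $1/(2q)$.

For larger neighborhoods, including the complete neighborhood of ordinary sample-average approximation, the middle phase disappears. We can then find the limiting probability of success at the threshold. Let $\Lambda'$ be $\Lambda$ shifted by a uniform point of $\mathbb R^d/\Lambda$, independently of $\zeta$. For $b\in\mathbb R^c$, let $\chi(b)$ solve
$$\text{minimize }\ \tfrac12\alpha\cdot J_0\alpha-\lambda\cdot\beta\quad\text{over }(\alpha,\beta)\in\Lambda'\text{ with }\ \beta_i+\tfrac12\alpha\cdot J_i\alpha\le b_i\ \text{ for all }i.$$

**Theorem 4** Suppose $r\gg r_*$ and $\nu/\mu\to t\in[0,\infty)$. Then $M^*$ and $\hat M$ are singletons whp, and
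$$\Pr\{\hat M=M^*\}\to\Pr\{\chi(t\zeta)=\chi(0)\}.$$

*Proof.* Here $w=\rho=r_*$ and $\rho^2/R=\mu$. In the coordinates $(\alpha,\beta)=(y/\rho,z/\mu)$, equidistribution and the uniformity of $\xi$ give $\mathcal L\Rightarrow\Lambda'$. Pass to almost sure convergence as before.

The functions $g/\mu$ and $(\hat g-\hat g(0))/\mu$ converge locally uniformly to the displayed objective. The functions $h/\mu$ and $(\hat h-R\epsilon\mathbf1)/\mu$ converge to the displayed constraints with $b=0$ and $b=t\zeta$, respectively. Almost surely the limiting objective takes distinct values on $\Lambda'$, and no point of $\Lambda'$ satisfies a limiting constraint with equality.

By Lemma 2, $M^*$ and $\hat M$ stay bounded in these coordinates. Since $r/\rho\to\infty$, the members of each set are mutual neighbors, so they have equal objective values. Each set therefore consists of a single point, the global minimizer of its problem. Any limit of these minimizers is feasible for the limiting problem. It is also optimal, because every feasible point of $\Lambda'$ is strictly feasible and is thus a limit of feasible lattice points. The two minimizers converge to $\chi(0)$ and $\chi(t\zeta)$. By discreteness, they eventually coincide exactly when these limits do. □

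Could a method other than sample-average approximation succeed below $m_1$? Our last result shows that it cannot, even if only the constraint levels are unknown.

**Theorem 5** Suppose $r\to\infty$ and $1\ll m\ll m_1$. Put $\sigma=R/\sqrt m$, and replace the constraints by $h(x)\le b$, where $b$ is uniform on $[-\sigma,\sigma]^c$ and independent of $\mathcal L$. Let replication $j$ report $h(x)-b+RW_j$ at every $x$, where the $W_j$ are independent standard normal vectors. Any procedure that knows $G$, $H$ and $\mathcal L$ and uses $m$ replications returns an $N$-local solution with probability tending to zero.

*Proof.* Assumption 1 makes the Jacobian of the Karush–Kuhn–Tucker equations nonsingular. By the implicit function theorem, the perturbed continuous problem has a minimizer $x_b=o(R)$ at which all constraints are active. Its gradients and multipliers converge to those at $0$, uniformly in $b$.

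The proof of Lemma 2(a) applies with the origin moved to $x_b$. Its constants are uniform in $b$, and it needs only that the domain is convex and lies between the balls of radii $R/2$ and $2R$. So for each $\delta>0$ there is $K$ such that, with probability at least $1-\delta$, every local solution satisfies $|h(x)-b|_\infty\le K\mu$.

Given $\mathcal L$, a sufficient statistic for $b$ has the $N(b,\sigma^2I)$ density $\varphi(\cdot-b)$. Whatever point $X$ is returned, the cube of half-width $K\mu$ about $h(X)$ has prior probability at most $(K\mu/\sigma)^c$. Hence
$$\Pr\{|h(X)-b|_\infty\le K\mu\}\le\Bigl(\frac{K\mu}\sigma\Bigr)^c\int\max_{|b|_\infty\le\sigma}\varphi(o-b)\,do\le\Bigl(\frac{2K\mu}\sigma\Bigr)^c.$$
Since $\mu/\sigma=\sqrt{m/m_1}\to0$ and $\delta$ is arbitrary, the result follows. □

## 4 CONCLUDING REMARKS

In our model, almost surely no constraint binds at any lattice point, so every local solution is strictly feasible. Even so, the sample size is governed by points close to the boundary. With growing neighborhoods, local solutions become reliable before the feasible set is recovered. A guarantee covering every local solver costs a factor $n^2$ more replications than one for a uniformly chosen sample-path solution, when the relaxation is at most of the order of the standard error.

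Our results describe the solution set of a single sample-path problem. They do not say which member SPLINE returns, and it remains open whether warm-started SPLINE attains $m_1$. The random placement also matters, since a constraint aligned with the lattice can leave much larger margins. For fixed neighborhoods we have proved only Theorem 1.
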